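\documentclass[11pt]{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{dsfont}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\bX{\boldsymbol{X}}
\def\balpha{\boldsymbol{\alpha}}
\def\bh{\boldsymbol{h}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}

\newenvironment{pf}{\par\small\noindent{\bf Proof.}}{\hfill{\scriptsize $\Box$}\par\medskip}
\def\EndExample{\hfill {\scriptsize $\blacksquare$}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp Bounds for the Gini Index of Auto-Calibrated\\ Models with Finitely Many Price Cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
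\maketitle

\begin{abstract}
\noindent
Among auto-calibrated regression functions, the true one has the largest Gini index. We determine by how much it can beat the best auto-calibrated model with $K$ price cohorts. For every $K$, we give the exact region of the two Gini indices and construct the extremal models. The answer is expressed through the exit time of a random walk with uniform steps from an interval of length $K-1$. It applies equally to the AUC.
\end{abstract}

\section{Introduction}
W\"uthrich \cite[Theorem 4.5]{W} proved that the true regression function is the unique maximizer of the Gini index among the auto-calibrated ones. This supports model selection with the Gini index when the truth is one of the candidates. Rating scales, regression trees and isotonic recalibrations, see W\"uthrich--Ziegel \cite{WZ}, have only finitely many price cohorts, and then the truth is typically not a candidate. What remains of the theorem is that the Gini index $G_K$ of the best auto-calibrated model with $K$ cohorts is smaller than the true Gini index $G^\dagger$. We determine exactly how far this can be made quantitative.

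Start a random walk with uniform steps on $[-1,1]$ in $0$, and let $\tau_K$ be its exit time from $[0,K-1]$. We show that every model satisfies, with $1/\infty=0$,
\begin{equation}\label{main}
G^\dagger~\le~ z\,G_K+\Big(\sum_{n\ge 0}z^n\,\p[\tau_K>n]\Big)^{-2}\qquad\text{for all $z\ge 0$,}
\end{equation}
and we construct examples showing that these inequalities and $0\le G_K\le G^\dagger$ describe the closure of the set of possible pairs $(G_K,G^\dagger)$; see Theorem \ref{region}. In particular, the worst-case loss $G^\dagger-G_K$ is $\E[\tau_K]^{-2}$, and the worst-case share $G_K/G^\dagger$ is the top eigenvalue of the killed walk. For instance, three cohorts always retain the share $1/(2\arctan(3/4))\approx 77.7\%$, and no larger share can be guaranteed.

Gini-optimal grouping of a given distribution goes back to Aghevli--Mehran \cite{AM} and Davies--Shorrocks \cite{DS}. For given bins, the grouping error is bounded in Gastwirth \cite{Gastwirth} and Xu--Tan \cite{XT}, and Cormode--Markov \cite{CM} give a worst-case AUC error of order $1/K$ for bins of equal size. Well-chosen nodes are known to give errors of order $1/K^2$; see Rote \cite{Rote} for convex functions and Cl\'emen\c{c}on--Vayatis \cite{CV} for ROC curves. The closest result is the theorem of Sas \cite{Sas} on polygons inscribed in a convex body, from which we borrow the idea of averaging over a one-parameter family of polygons. It yields the right leading term of the relative loss for $K\to\infty$, but only the share $63.7\%$ for $K=3$; see Remarks \ref{final remarks}. The case $K=2$ of our theorem is classical. For $K\ge3$, we are not aware of an earlier determination of the region or of either worst-case constant. Other recent work on the Gini index concerns ties, see Brauer--W\"uthrich \cite{BW}, and its relation to Bregman divergences, see Delong--W\"uthrich \cite{DW}.

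\medskip

{\bf Organization.} Section \ref{sec tariffs} expresses $G_K$ through the Lorenz curve. Section \ref{sec walk} provides the facts about the random walk that we need. Section \ref{sec main} proves the lower bound on $G_K$, constructs the extremal models and derives the exact region. Section \ref{sec conclusions} concludes.

\section{The Gini index of a tariff}\label{sec tariffs}
A {\it model} is a pair $(Y,\bX)$ of a non-deterministic, integrable response $Y\ge0$ and covariates $\bX$. We write $M=\mu^\dagger(\bX)=\E[Y|\bX]$ for the true mean, and primes denote an independent copy. The Gini index of a measurable real-valued function $c$ of the covariates is
\begin{equation}\label{def G}
G(c)=\frac{\E\left[Y\sgn\left(c(\bX)-c(\bX')\right)\right]}{\E[Y]}
=\frac{\E\left[(M-M')\sgn\left(c(\bX)-c(\bX')\right)\right]}{2\,\E[Y]},
\end{equation}
where $\sgn(0)=0$. This is twice the signed area between the cumulative accuracy profile, linearly interpolated across ties, and the diagonal. The machine learning (ML) version in \cite{W} is $G(c)$ divided by the constant $\E|Y-Y'|/(2\E[Y])$. If $c$ is {\it auto-calibrated}, i.e., if $c(\bX)=\E[Y|c(\bX)]$, a.s., then $G(c)$ is the Gini index of $c(\bX)$ as used in economics.

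Denote the distance between the diagonal and the Lorenz curve of $M$ by
\begin{equation*}
D(\alpha)=\alpha-\frac{1}{\E[Y]}\int_0^\alpha F_M^{-1}(u)\,du,\qquad \alpha\in[0,1].
\end{equation*}
The function $D$ is continuous and concave, with $D(0)=D(1)=0$ and $D(\alpha)\le\alpha$. From \eqref{def G} and the usual area formula for the Gini index we have
\begin{equation}\label{G dagger}
G^\dagger:=G(\mu^\dagger)=\max_c\, G(c)=\frac{\E|M-M'|}{2\,\E[Y]}=2\int_0^1D(\alpha)\,d\alpha .
\end{equation}

Fix an integer $K\ge2$. A {\it $K$-tariff} is an auto-calibrated regression function with at most $K$ values. We define $G_K$ as the supremum of the Gini indices of all $K$-tariffs. For levels $0=\alpha_0\le\alpha_1\le\ldots\le\alpha_K=1$, set
\begin{equation*}
T(\balpha)=\sum_{k=1}^{K-1}(\alpha_{k+1}-\alpha_{k-1})\,D(\alpha_k).
\end{equation*}
This is twice the area under the polygon that interpolates $D$ at these levels. The next lemma is the familiar reduction of optimal grouping to inscribed polygons. We give a proof because our extremal models have atoms.

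\begin{lemma}\label{polygon}
We have $G_K=\max_{\balpha}T(\balpha)=\max_c G(c)$, where $c$ runs over all measurable functions with at most $K$ values. The last maximum is attained by a non-decreasing function of $\mu^\dagger$, and also by a $K$-tariff.
\end{lemma}

\begin{pf}
After an increasing relabeling, $c$ takes values in $\{1,\ldots,K\}$. Set $\alpha_k=\p[c(\bX)\le k]$ and $\beta_k=\E[M\mathds{1}_{\{c(\bX)\le k\}}]/\E[Y]$. Then
\begin{equation*}
G(c)=\sum_{k=1}^K(\beta_k-\beta_{k-1})(\alpha_{k-1}+\alpha_k-1)=\sum_{k=1}^{K-1}(\alpha_{k+1}-\alpha_{k-1})(\alpha_k-\beta_k),
\end{equation*}
where we subtract $\sum_k(\alpha_k-\alpha_{k-1})(\alpha_{k-1}+\alpha_k-1)=0$ and sum by parts. The integral of $M$ over an event of probability $\alpha$ is at least $\int_0^\alpha F_M^{-1}(u)du$, with equality for events of the form $\{M<m\}$ and $\{M\le m\}$. Hence $G(c)\le T(\balpha)$, with equality if all events $\{c(\bX)\le k\}$ have this form.

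Among the maximizers of the continuous function $T$, choose one with the smallest sum $\sum_k\alpha_k$. Suppose that one of its levels $\alpha$ lies strictly between $\p[M<m]$ and $\p[M\le m]$ for some $m$. Repeated levels do not affect $T$. If $\alpha^-<\alpha<\alpha^+$ are the neighboring distinct levels, then $T$ depends on $\alpha$ only through
\begin{equation*}
(\alpha^+-\alpha^-)D(\alpha)+\alpha\left(D(\alpha^-)-D(\alpha^+)\right).
\end{equation*}
This expression is affine near $\alpha$ because $D$ is, so it is locally constant by maximality. We can therefore lower all levels equal to $\alpha$, which contradicts our choice.

Thus, every level is the probability of an event $\{M<m\}$ or $\{M\le m\}$, with $m\in[0,\infty]$. These events define a non-decreasing function $c$ of $\mu^\dagger$ with $G(c)=\max T$. Its cohorts of positive probability correspond to disjoint intervals of values of $M$, so their means are strictly increasing. Therefore $\E[Y|c(\bX)]$ is a $K$-tariff with the same Gini index.
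\end{pf}

In particular, $G_K$ only depends on the law of $M$, and $0\le G_K\le G^\dagger$. By \eqref{def G}, a tariff can only reach $G^\dagger$ if $M$ is a.s.~constant on each cohort. So $G_K<G^\dagger$ unless $M$ takes at most $K$ values, a.s. This is the form that Theorem 4.5 of \cite{W} takes for tariffs.

\begin{example}[binary responses]\label{binary}\normalfont
Let $Y\in\{0,1\}$ have prevalence $\theta=\p[Y=1]\in(0,1)$. Let $P$ and $Q$ be the laws of $\bX$, given $Y=0$ and $Y=1$, respectively. Then \eqref{def G} gives
\begin{equation}\label{def Gamma}
G(c)=(1-\theta)\,\Gamma(c),\qquad\text{with}\quad \Gamma(c)=\iint\sgn\left(c(v)-c(u)\right)P(du)\,Q(dv).
\end{equation}
The quantity $\Gamma(c)$ is the Gini index in ML, and it equals $2\,{\rm AUC}-1$, where AUC is the area under the ROC curve. We set $\Gamma^\dagger=G^\dagger/(1-\theta)$ and $\Gamma_K=G_K/(1-\theta)$. By \eqref{G dagger} and Lemma \ref{polygon}, these are the maxima of $\Gamma(c)$ over all $c$ and over all $c$ with at most $K$ values. Consequently, they do not depend on $\theta$, and they are continuous in $(P,Q)$ with respect to total variation.
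\EndExample
\end{example}

\section{A random walk in an interval}\label{sec walk}
Set $\ell=K-1$, $I=[0,\ell]$ and $J_s=[s-1,s+1]\cap I$ for $s\in I$. Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d.~uniform on $[-1,1]$, and let $S_n=\xi_1+\ldots+\xi_n$, with $S_0=0$. We define
\begin{equation*}
\tau_K=\min\{n\ge1:\,S_n\notin I\}\qquad\text{and}\qquad Z_K(z)=\sum_{n\ge0}z^n\,\p[\tau_K>n]~\in[1,\infty],\quad z\ge 0.
\end{equation*}
The transition operator of the walk killed outside $I$ is
\begin{equation*}
(Af)(s)=\frac12\int_{J_s}f(u)\,du,\qquad f\in L^2(I).
\end{equation*}
It is compact and self-adjoint, and its kernel is non-negative and irreducible. Jentzsch's theorem, see Schaefer \cite[Theorem V.6.6]{Schaefer}, says that the norm $\lambda_K$ of such an operator is a simple eigenvalue with an a.e.~positive eigenfunction $\varphi$. We normalize $\varphi$ to be a probability density. By simplicity, $\varphi(s)=\varphi(\ell-s)$.

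Whenever $Z_K(z)<\infty$, we set $a=1/Z_K(z)$ and consider the probability measure on $I$
\begin{equation}\label{def P}
P_z=a\sum_{n\ge0}z^n\,\p[S_n\in\cdot\,,\ \tau_K>n].
\end{equation}
Let $Q_z$ be its image under the reflection $s\mapsto\ell-s$. Separating the term $n=0$ and using the Markov property in the other terms, we obtain
\begin{equation}\label{renewal}
\begin{aligned}
P_z(ds)&=a\,\delta_0(ds)+p(s)\,ds,&\qquad p(s)&=\frac z2\,P_z(J_s),\\
Q_z(ds)&=a\,\delta_\ell(ds)+q(s)\,ds,&\qquad q(s)&=\frac z2\,Q_z(J_s)=p(\ell-s).
\end{aligned}
\end{equation}
We use these versions of $p$ and $q$ at every $s\in I$. For $z>0$ they are strictly positive. Indeed, the atom gives $p>0$ on $[0,1]$, and positivity on $[0,r]$ implies positivity on $[0,r+1)\cap I$.

\begin{lemma}\label{spectral}
Set $\sigma_m=(m/\pi)\sin(\pi/m)$. Then $\sigma_{K-1}\le\lambda_K\le\sigma_K<1$. On $[0,1/\lambda_K)$, the function $Z_K$ is finite and $z\mapsto P_z$ is continuous in total variation. As $z\uparrow1/\lambda_K$, we have $Z_K(z)\to\infty$, and both $P_z$ and $Q_z$ converge to $\varphi(s)ds$ in total variation.
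\end{lemma}

\begin{pf}
A sine wave $f$ on $\R$ with angular frequency $\pi/m$ satisfies $\frac12\int_{s-1}^{s+1}f(u)du=\sigma_mf(s)$. The wave $f(s)=\sin(\pi s/\ell)$ is non-negative on $I$ and non-positive on $[-1,0]\cup[\ell,\ell+1]$. Hence $Af\ge\sigma_{K-1}f$ on $I$. The wave $f(s)=\sin(\pi(s+1/2)/K)$ is positive on $(-1/2,\ell+1/2)$ and odd about both endpoints of this interval. Its integrals over $[-r,0]$ and $[\ell,\ell+r]$ are therefore non-negative for $r\in[0,1]$, and $Af\le\sigma_Kf$ on $I$. Integrating both inequalities against $\varphi$ gives the bounds on $\lambda_K$.

For $n\ge1$, the measure $\p[S_n\in\cdot\,,\tau_K>n]$ has density $A^{n-1}f_1$, where $f_1=\frac12\mathds{1}_{[0,1]}$. Thus $\p[\tau_K>n]=O(\lambda_K^n)$, which gives finiteness and continuity on $[0,1/\lambda_K)$. Moreover, $Z_K(z)\,p=z({\rm Id}-zA)^{-1}f_1$. Expanding $f_1$ in eigenfunctions of $A$ yields
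\begin{equation*}
(1-z\lambda_K)\,Z_K(z)\,p~\longrightarrow~\frac{\langle f_1,\varphi\rangle}{\lambda_K\langle\varphi,\varphi\rangle}\,\varphi\qquad\text{in $L^2(I)$, as $z\uparrow1/\lambda_K$.}
\end{equation*}
The constant on the right-hand side is positive, and $Z_K(z)\,p$ has integral $Z_K(z)-1$. It follows that $Z_K(z)\to\infty$ and $p\to\varphi$ in $L^1(I)$. The symmetry of $\varphi$ gives $q\to\varphi$.
\end{pf}

Call a bounded measurable function $g$ on $I^2$ {\it oriented} if $g(u,v)=-g(v,u)$ for all $u,v$, and $g(u,v)\ge0$ for $u<v$. The proof of the next lemma is the composition argument from the theory of total positivity; see Karlin \cite{Karlin}.

\begin{lemma}\label{mlr}
Let $0<z<1/\lambda_K$. Then $q/p$ is non-decreasing on $I$, and every oriented function $g$ satisfies $\iint g(u,v)\,P_z(du)Q_z(dv)\ge0$.
\end{lemma}

\begin{pf}
Consider finite measures $\widetilde P=\delta_0+\widetilde p(s)ds$ and $\widetilde Q=\delta_\ell+\widetilde q(s)ds$ on $I$ with
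\begin{equation}\label{order}
\widetilde p(u)\,\widetilde q(v)\ge\widetilde p(v)\,\widetilde q(u)\qquad\text{for all $u<v$.}
\end{equation}
Then $\iint g\,d\widetilde P\,d\widetilde Q\ge0$ for every oriented $g$. Indeed, the terms involving an atom are non-negative because $g(0,\cdot)\ge0$ and $g(\cdot,\ell)\ge0$. The remaining term is the integral of $g(u,v)(\widetilde p(u)\widetilde q(v)-\widetilde p(v)\widetilde q(u))$ over $\{u<v\}$. It therefore suffices to prove \eqref{order} for $p/a$ and $q/a$.

Let $P^{(n)}=\delta_0+p_n(s)ds$ be the sum of the terms $0,\ldots,n$ in \eqref{def P}, without the factor $a$. Let $Q^{(n)}=\delta_\ell+q_n(s)ds$ be its reflection. We have $p_0=q_0=0$ and
\begin{equation*}
p_{n+1}(s)=\frac z2\,P^{(n)}(J_s),\qquad q_{n+1}(s)=\frac z2\,Q^{(n)}(J_s).
\end{equation*}
Assume that $(p_n,q_n)$ satisfies \eqref{order}, and choose $s<t$ in $I$. The function
\begin{equation*}
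g(u,v)=\mathds{1}_{J_s}(u)\mathds{1}_{J_t}(v)-\mathds{1}_{J_s}(v)\mathds{1}_{J_t}(u)
\end{equation*}
is oriented: if $u<v$ and the second product is 1, then $t-1\le u<v\le s+1$, so the first product is 1 as well. Hence
\begin{equation*}
p_{n+1}(s)q_{n+1}(t)-p_{n+1}(t)q_{n+1}(s)=\frac{z^2}{4}\iint g\,dP^{(n)}dQ^{(n)}\ge0.
\end{equation*}
By induction, \eqref{order} holds for all $n$. It passes to the pointwise limits $p/a$ and $q/a$.
\end{pf}

\begin{lemma}\label{sign}
Let $0<z<1/\lambda_K$. If $U\sim P_z$, $V\sim Q_z$ and $\xi$ are independent, then
\begin{equation}\label{sign identity}
\E[\sgn(V-U)]=z\,\E[\sgn(V-U-\xi)]+a^2.
\end{equation}
Moreover, $\E[\tau_K]^2\ge\frac32(K-1)^2$.
\end{lemma}

\begin{pf}
By \eqref{renewal}, the law of $U+\xi$ restricted to $I$ has density $p/z$, so it equals $(P_z-a\delta_0)/z$. Set $m_-=\p[U+\xi<0]$ and $m_+=\p[U+\xi>\ell]$. For every $I$-valued $W$ independent of $(U,\xi)$, we obtain
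\begin{equation*}
z\,\E[\sgn(W-U-\xi)]=\E[\sgn(W-U)]-a\,\p[W>0]+z(m_--m_+).
\end{equation*}
For $W\sim P_z$, both expectations vanish by symmetry, which gives $z(m_--m_+)=a(1-a)$. The choice $W=V$ now gives \eqref{sign identity}, because $V>0$, a.s.

For the last claim take $z=1$, which is allowed since $\lambda_K<1$. Then $a=1/\E[\tau_K]$. The law of $U+\xi$ has total mass 1, so $m_-+m_+=a$, and hence $m_+=a^2/2$. By \eqref{def P}, we have $\p[S_{\tau_K}>\ell]=m_+/a=a/2$. Wald's second identity gives $1/(3a)=\E[\tau_K]\,\E[\xi^2]=\E[S_{\tau_K}^2]\ge\ell^2a/2$.
\end{pf}

\begin{example}[explicit formulas]\label{explicit}\normalfont
For $z<1/\lambda_K$ we have $Z_K(z)=h(0)$, where $h=\sum_nz^nA^n1$ is the continuous solution of $h=1+zAh$. Write $h_k(t)=h(k-1+t)$ for $t\in[0,1]$ and $1\le k\le\ell$, and set $h_0=h_{\ell+1}=0$. The equation for $h$ is equivalent to
\begin{equation*}
h_k'=\frac z2\,(h_{k+1}-h_{k-1}),\qquad h_k(0)=1+\frac z2\int_0^1\left(h_{k-1}(t)+h_k(t)\right)dt,\qquad 1\le k\le \ell.
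\end{equation*}
Let $N$ be the $\ell\times\ell$ matrix with ones directly below the diagonal and zeros elsewhere. Solving the differential equations, we find that $\bh=(h_k(0))_{1\le k\le \ell}$ satisfies $C(z)\bh=(1,\ldots,1)^\top$, where
\begin{equation*}
C(z)={\rm Id}-({\rm Id}+N)\int_0^{z/2}\exp\left(r(N^\top-N)\right)dr .
\end{equation*}
In the same way, the null vectors of $C(z)$ correspond to the solutions of $h=zAh$. Thus, $Z_K(z)$ is the sum of the first row of $C(z)^{-1}$, and $1/\lambda_K$ is the smallest positive zero of $\det C(z)$. For $K=2$ and $K=3$ this gives
\begin{equation*}
Z_2(z)=\frac{1}{1-z/2},\qquad Z_3(z)=\frac{1-\sin(z/2)}{2-\cos(z/2)-2\sin(z/2)},
\end{equation*}
with $\lambda_2=1/2$ and $\lambda_3=1/(2\arctan(3/4))$.
\EndExample
\end{example}

\section{Sharp bounds for the best auto-calibrated tariff}\label{sec main}
The measure $P_z$ plays two roles. It tells us where to cut an arbitrary portfolio into cohorts, and it generates the portfolio that is hardest to cut. We start with the first role.

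\begin{prop}\label{lower bound}
Let $0\le z<1/\lambda_K$. Every model satisfies $G^\dagger\le zG_K+Z_K(z)^{-2}$, and every binary model satisfies $\Gamma^\dagger\le z\Gamma_K+Z_K(z)^{-2}$.
\end{prop}

\begin{pf}
For $z=0$ the claims are $G^\dagger\le1$ and $\Gamma^\dagger\le1$, so let $z>0$. Denote the distribution function of $P_z$ on $\R$ by $F$. For $t\in(0,1)$, choose the levels
\begin{equation}\label{levels}
\alpha_k(t)=F(t+k-1),\qquad 0\le k\le K.
\end{equation}
They satisfy $\alpha_0(t)=0$ and $\alpha_K(t)=1$. For $1\le k\le K-1$ and $s=t+k-1$, formula \eqref{renewal} gives
\begin{equation*}
\alpha_{k+1}(t)-\alpha_{k-1}(t)=P_z(J_s)=\frac2z\,p(s).
\end{equation*}
On $I$, the function $F$ is absolutely continuous with derivative $p$, and it increases from $a$ to 1. Lemma \ref{polygon} and the substitution $\alpha=F(s)$ imply
\begin{equation*}
G_K\ge\int_0^1T(\balpha(t))\,dt=\frac2z\int_0^\ell D(F(s))\,p(s)\,ds=\frac2z\int_a^1D(\alpha)\,d\alpha\ge\frac{G^\dagger-a^2}{z}.
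\end{equation*}
The last step uses \eqref{G dagger} and $D(\alpha)\le\alpha$. This is the first claim.

For a binary model, the first claim reads $(1-\theta)\Gamma^\dagger\le z(1-\theta)\Gamma_K+a^2$. We keep $(P,Q)$ fixed and let $\theta\downarrow0$. By Example \ref{binary}, this changes neither $\Gamma^\dagger$ nor $\Gamma_K$, and the second claim follows.
\end{pf}

Letting $z\uparrow1/\lambda_K$ gives $G^\dagger\le G_K/\lambda_K$, so \eqref{main} holds for all $z\ge0$. We turn to the models that give equality.

\begin{example}[random walk model]\label{extremal}\normalfont
Fix $\theta\in(0,1)$ and $0<z<1/\lambda_K$. Let $Y$ be Bernoulli with mean $\theta$. Let the single covariate $X\in I$ have law $P_z$, given $Y=0$, and law $Q_z$, given $Y=1$. The true regression function is
\begin{equation*}
\mu^\dagger(0)=0,\qquad\mu^\dagger(s)=\frac{\theta q(s)}{(1-\theta)p(s)+\theta q(s)}\quad\text{for $0<s<\ell$},\qquad\mu^\dagger(\ell)=1 .
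\end{equation*}
It is non-decreasing by Lemma \ref{mlr}. For $t\in(0,1)$, the function $c_t(s)=\lfloor s+t\rfloor$ divides $I$ into $K$ cohorts, labeled $0,\ldots,\ell$.
\EndExample
\end{example}

\begin{prop}\label{equality}
In Example \ref{extremal}, we have $\Gamma_K=\Gamma(c_t)$ for every $t\in(0,1)$, and
\begin{equation*}
\Gamma^\dagger=z\,\Gamma_K+Z_K(z)^{-2}.
\end{equation*}
\end{prop}

\begin{pf}
By Lemma \ref{polygon} and the monotonicity of $\mu^\dagger$, the value $\Gamma_K$ is the maximum of $\Gamma(c)$ over the non-decreasing functions $c:I\to\{0,\ldots,\ell\}$. For such a function, set
\begin{equation*}
g_c(u,v)=\begin{cases}c(v)-c(u)&\text{if $|v-u|\le1$,}\\ \sgn(v-u)&\text{if $|v-u|>1$.}\end{cases}
\end{equation*}
As $c$ is non-decreasing and integer-valued, the difference $g_c(u,v)-\sgn(c(v)-c(u))$ is oriented. For $c=c_t$ it vanishes identically, because points at distance at most 1 lie in equal or adjacent cohorts, and points at a larger distance lie in different cohorts. Lemma \ref{mlr} gives
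\begin{equation}\label{majorant}
\Gamma(c)\le\iint g_c(u,v)\,P_z(du)\,Q_z(dv),\qquad\text{with equality for $c=c_t$.}
\end{equation}
The part of this integral over $\{|v-u|>1\}$ does not depend on $c$. By \eqref{renewal}, the part over $\{|v-u|\le1\}$ is
\begin{eqnarray*}
\int c(v)P_z(J_v)\,Q_z(dv)-\int c(u)Q_z(J_u)\,P_z(du)
&=&\frac2z\left(\int c\,p\,dQ_z-\int c\,q\,dP_z\right)\\
&=&\frac{2a\,p(\ell)}{z}\,\left(c(\ell)-c(0)\right).
\end{eqnarray*}
In the last step, the two integrals $\int c(s)p(s)q(s)ds$ cancel, so that only the atoms contribute, and we use $q(0)=p(\ell)$. Since $c(\ell)-c(0)\le\ell=c_t(\ell)-c_t(0)$, inequality \eqref{majorant} shows $\Gamma(c)\le\Gamma(c_t)$. This proves the first claim.

For all $u,v\in I$ we have
\begin{equation*}
\int_0^1\sgn\left(c_t(v)-c_t(u)\right)dt=\max\{-1,\min\{1,v-u\}\}=\E[\sgn(v-u-\xi)].
\end{equation*}
Averaging the first claim over $t$ therefore gives $\Gamma_K=\E[\sgn(V-U-\xi)]$, in the notation of Lemma \ref{sign}. Next, $\sgn(v-u)-\sgn(c(v)-c(u))$ is oriented for every measurable $c$. By Lemma \ref{mlr}, the identity function maximizes $\Gamma$, that is, $\Gamma^\dagger=\E[\sgn(V-U)]$. The second claim is now \eqref{sign identity}.
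\end{pf}

These two propositions determine all possible pairs of Gini indices. Define the closed convex set
\begin{equation*}
{\cal R}_K=\left\{(x,y):~0\le x\le y\le zx+Z_K(z)^{-2}\ \text{ for all $z\in[0,1/\lambda_K)$}\right\}~\subset~[0,1]^2.
\end{equation*}

\begin{theo}\label{region}
Let $K\ge2$.
\begin{itemize}
\item[{\rm (a)}] For every $\theta\in(0,1)$, the set of pairs $(\Gamma_K,\Gamma^\dagger)$ of all binary models with prevalence $\theta$ is ${\cal R}_K$.
\item[{\rm (b)}] The set of pairs $(G_K,G^\dagger)$ of all models has closure ${\cal R}_K$.
\end{itemize}
\end{theo}

\begin{pf}
By Proposition \ref{lower bound}, all pairs in (a) and (b) belong to ${\cal R}_K$. Conversely, let $(x,y)\in{\cal R}_K$. If $x=0$, then $y=0$ by Lemma \ref{spectral}, and a constant covariate realizes this pair. If $x=1$, then $y=1$, and we take $X=Y$.

Let $0<x<1$. By Example \ref{binary} and Lemma \ref{spectral}, the value $\Gamma_K$ of the pair $(P_z,Q_z)$ is continuous in $z\in[0,1/\lambda_K)$. It equals 1 at $z=0$, where the two laws are $\delta_0$ and $\delta_\ell$. It tends to 0 as $z\uparrow1/\lambda_K$, because the two laws have the same limit. Hence, for some $z$, the model of Example \ref{extremal} has $\Gamma_K=x$. By Proposition \ref{equality}, this model has $\Gamma^\dagger=zx+Z_K(z)^{-2}\ge y$.

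We now lower $\Gamma^\dagger$ while keeping $\Gamma_K$ fixed. Let $B$ be Bernoulli with mean $w\in[0,1]$, independent of $(Y,X)$, and use the covariates $\bX_w=(c_{1/2}(X),BX)$. They are a function of $(X,B)$, and $(X,B)$ gives the same true mean as $X$. By Lemma \ref{polygon}, the model $(Y,\bX_w)$ has $\Gamma_K\le x$. Equality holds because $c_{1/2}(X)$ is still available. The conditional laws of $\bX_w$, given $Y$, are affine in $w$, so $\Gamma^\dagger$ is continuous in $w$. For $w=1$, we have $\Gamma^\dagger\ge y$. For $w=0$, the covariates take only $K$ values, so $\Gamma^\dagger=\Gamma_K=x\le y$. Some $w$ thus gives $\Gamma^\dagger=y$, which proves (a).

By (a) and \eqref{def Gamma}, the set in (b) contains $(1-\theta){\cal R}_K$ for every $\theta\in(0,1)$. This proves (b).
\end{pf}

\begin{cor}\label{constants}
Set $\varepsilon_K=\E[\tau_K]^{-2}$. Every model satisfies
\begin{equation*}
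G_K\ge\lambda_K\,G^\dagger\qquad\text{and}\qquad G_K\ge G^\dagger-\varepsilon_K,
\end{equation*}
and neither constant can be improved. The same holds for $(\Gamma_K,\Gamma^\dagger)$ in binary models of any given prevalence. Moreover,
\begin{equation*}
\frac{K-1}{\pi}\sin\frac{\pi}{K-1}\le\lambda_K\le\frac K\pi\sin\frac\pi K\qquad\text{and}\qquad\frac{2}{3K^2}\le\varepsilon_K\le\frac{2}{3(K-1)^2}.
\end{equation*}
\end{cor}

\begin{pf}
The two inequalities are Proposition \ref{lower bound} for $z\uparrow1/\lambda_K$ and for $z=1$, where $Z_K(1)=\E[\tau_K]$. By Proposition \ref{equality}, the model of Example \ref{extremal} has $\Gamma_K/\Gamma^\dagger<1/z$, and $1/z$ can be arbitrarily close to $\lambda_K$. For $z=1$, it has $\Gamma^\dagger-\Gamma_K=\varepsilon_K$. So both constants are optimal for $\Gamma$, and letting $\theta\downarrow0$ shows that they are optimal for $G$.

The bounds on $\lambda_K$ and the upper bound on $\varepsilon_K$ are contained in Lemmas \ref{spectral} and \ref{sign}. For the lower bound on $\varepsilon_K$, take a binary model with $M$ uniform on $(0,1)$. Then $\theta=1/2$ and $D(\alpha)=\alpha(1-\alpha)$, so that $G^\dagger-T(\balpha)=\frac13\sum_k(\alpha_k-\alpha_{k-1})^3\ge1/(3K^2)$ for all $\balpha$. Hence $\varepsilon_K\ge\Gamma^\dagger-\Gamma_K\ge2/(3K^2)$.
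\end{pf}

Table \ref{values} lists the first constants, obtained from Example \ref{explicit}.

\begin{table}[htb!]
\begin{center}
\begin{tabular}{l|cccc}
number of cohorts $K$ & 2 & 3 & 4 & 5\\\hline
worst-case share $\lambda_K$ & 0.500 & 0.777 & 0.878 & 0.924\\
share $\sigma_{K-1}$ implied by Sas \cite{Sas} & 0 & 0.637 & 0.827 & 0.900\\
worst-case loss $\varepsilon_K$ & 0.2500 & 0.0987 & 0.0516 & 0.0316
\end{tabular}
\end{center}
\vspace{-.4cm}
\caption{Rounded constants of Corollary \ref{constants}; the worst-case loss of AUC is $\varepsilon_K/2$.}
\label{values}
\end{table}

\begin{rems}\label{final remarks}\normalfont
\begin{itemize}
\item For $K=2$, minimizing over $z$ turns \eqref{main} into $G^\dagger\le2G_2-G_2^2$. Since $G_2=\max D$ is the Pietra index, we recover the classical inequality between these two indices.
\item Sas's construction inscribes in a centrally symmetric convex body a centrally symmetric $2m$-gon that covers at least the share $\sigma_m$ of its area. Apply it with $m=K-1$ to the body bounded by the Lorenz curve and its reflection in the point $(1/2,1/2)$, and add the vertices $(0,0)$ and $(1,1)$. This gives $G_K\ge\sigma_{K-1}G^\dagger$. The two added vertices are forced on every tariff, and the killed walk accounts for their exact cost.
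\item The bound $G_K\ge\lambda_KG^\dagger$ is not affected by rescaling. It therefore also holds for the Gini index in ML of an arbitrary non-negative response.
\item The results apply to any auto-calibrated $\widehat\mu$ in place of $\mu^\dagger$, by taking $\widehat\mu(\bX)$ as the covariate. Thus, merging adjacent prices of $\widehat\mu$ into $K$ self-financing cohorts can always retain the share $\lambda_K$ of its Gini index. This includes an isotonic recalibration under the empirical distribution of a sample.
\item In \cite{W}, the true mean is assumed to have a continuous distribution. The constants remain optimal under this assumption. In Example \ref{extremal}, replace the success probability $M$ by $(1-\eta)M+\eta W$, where $W$ is an additional independent covariate that is uniform on $(0,1)$. This changes $F_M^{-1}$ by at most $\eta$. By \eqref{G dagger} and Lemma \ref{polygon}, both Gini indices converge to their original values as $\eta\downarrow0$.
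\end{itemize}
\end{rems}

\section{Conclusions}\label{sec conclusions}
Under auto-calibration, the Gini index prefers the true regression function to every other tariff. Theorem \ref{region} describes exactly how large this preference can be against the best tariff with $K$ price cohorts. The margin never exceeds $\E[\tau_K]^{-2}\sim2/(3K^2)$, nor the share $1-\lambda_K\sim\pi^2/(6K^2)$ of the true Gini index. This limits every quantitative version of strict consistency, and it is also a distribution-free guarantee for the tariff selected by the Gini index. The random walk models of Example \ref{extremal} show that the guarantee \eqref{main} cannot be improved for any number of cohorts or any value of the true Gini index. For binary responses, the same statements hold for $2\,{\rm AUC}-1$.

\bigskip

\end{document}
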